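# A Short Proof of the Concentration Bound for Bayesian Probabilistic Numerical Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian probabilistic numerical integration (BPNI) turns a posterior on an integrand into a posterior on its integral. The main theorem of Zhu et al. (2020) asserts that this posterior concentrates at the slower of a regression rate and a quadrature rate. Their proof applies the regression assumption with a multiplier that depends on the sample path. With the assumption read in this way, we prove the theorem by a single inclusion of events, and remove the quadrature rate from the conclusion. With the usual deterministic multipliers, we show that the theorem is false. For that reading, we give a necessary and sufficient condition for the conclusion, proved by one chain of inequalities, and show that it holds almost surely when the integrand is drawn from the prior.

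## 1 Introduction

Many computations in statistics and machine learning reduce to an integral

$$\Pi[f]:=\int_{\mathcal X}f(x)\,d\Pi(x), \tag{1}$$

where $\Pi$ is a probability measure on $\mathcal X\subseteq\mathbb R^d$ and $f$ can be observed at only finitely many points. BPNI models $f$ by a stochastic process $g$, conditions on the observations, and reports the posterior law of $\Pi[g]$. For this law to be useful, it should concentrate at $\Pi[f]$ as data accumulate.

Zhu, Liu, Kang, Shen, Flaxman and Briol [12, Theorem 1] stated a general guarantee of this kind when they introduced BPNI with Bayesian additive regression trees (BART). They assume that the regression error exceeds $A_n\varepsilon_n$ with vanishing posterior probability whenever $A_n\to\infty$. This assumption has two readings:

1. **Pathwise multipliers:** $A_n$ may depend on the sample path of $g$. The proof in [12] uses such a multiplier.
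2. **Deterministic multipliers:** $A_n$ is a sequence of numbers. This is the usual meaning in Bayesian nonparametrics, and it is what standard contraction theorems supply.

***Contributions of the paper:*** Under the first reading, we prove the theorem with a weaker hypothesis and a stronger conclusion, without decomposing the error (Theorem 1). Under the second reading, we cannot prove it as stated, because it is false (Proposition 1). We prove instead that its conclusion is equivalent to one further condition (Theorem 2), which is automatic for almost every integrand under the prior (Proposition 2).

## 2 Background: Posterior Concentration for BPNI

We work throughout in the setting of [12]. Let $\mathcal H$ be a normed space of functions on $\mathcal X$ that are square-integrable under $\Pi$, and let $f\in\mathcal H$. Let $(\Omega,\Sigma,\mathbb P)$ be the prior probability space. The process $g:\mathcal X\times\Omega\to\mathbb R$ is jointly measurable, with $g(\cdot,\omega)\in\mathcal H$ for every $\omega$. In particular, $\Pi[g]$ is measurable by Tonelli's theorem.

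Write $\mathbb P_n$ for the posterior given design points $x_1,\dots,x_n$ and responses $y_1,\dots,y_n$. The datasets need not be nested. Set

$$Q_n[h]:=\frac1n\sum_{i=1}^n h(x_i),\qquad \|h\|_n:=Q_n[h^2]^{1/2}.$$

Jensen's inequality gives $|Q_n[h]|\le\|h\|_n$. The rates $\varepsilon_n$ and $\gamma_n$ are positive numbers, defined for $n\ge N$, and we put $r_n:=\max(\varepsilon_n,\gamma_n)$. The assumptions of [12] are:

- **A1.** $\mathbb P_n[\|f-g\|_n>A_n\varepsilon_n]\to0$ whenever $A_n\to\infty$.
- **A2.** $\gamma_n\to0$ and $\sup_{\|h\|_{\mathcal H}\le1}|Q_n[h]-\Pi[h]|=O(\gamma_n)$.

The conclusion stated there is

$$\mathbb P_n\big[\,|\Pi[f]-\Pi[g]|>C_nr_n\,\big]\to0\quad\text{whenever } C_n\to\infty. \tag{2}$$

We say that A1 holds *pathwise* if it holds for all measurable $A_n:\Omega\to\mathbb R$ with $A_n(\omega)\to\infty$ for every $\omega$. We say that it holds *deterministically* if it holds for all sequences of numbers $A_n\to\infty$.

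The proof in [12, Appendix C.2] splits the error into three terms. It bounds two of them by the worst-case quadrature error and the third by the Cauchy–Schwarz inequality. It then merges the two rates and invokes A1 with

$$A_n(\omega)=C_n-B\big(\|f\|_{\mathcal H}+\|g(\cdot,\omega)\|_{\mathcal H}\big), \tag{3}$$

where $B>0$ is the constant in A2. This multiplier depends on $\omega$ and may be negative. It diverges for each $\omega$, but $\mathbb P_n$ can move to paths of ever larger norm, so the deterministic form of A1 does not justify this step.

## 3 Theoretical Results

The proofs are collected in Appendix A. We begin with the theorem of [12], under the reading used in its original proof.

**Theorem 1 (Concentration Bound for BPNI).** *Suppose that A1 holds pathwise and that $Q_n[h]\to\Pi[h]$ for each $h\in\mathcal H$. Then*

$$\mathbb P_n\big[\,|\Pi[f]-\Pi[g]|>C_n\varepsilon_n\,\big]\to0\quad\text{whenever } C_n\to\infty.$$

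*In particular, pathwise A1 and A2 imply (2).*

Two comments help to place this result.

1. The proof takes the ratio of the regression error to the integration error and uses it to rescale $C_n$. It needs no splitting of the error, no worst-case bound, no norm on $\mathcal H$ and no quadrature rate.
2. Pathwise A1 is a strong assumption. If $\varepsilon_n\to0$, the hypotheses force $\mathbb P_n[\Pi[g]=\Pi[f]]\to1$ (see Appendix A.1). They therefore exclude posteriors under which $\Pi[g]$ has a continuous law.

It is natural to ask whether the deterministic form of A1 is enough. It is not, even for a fixed prior on regression trees with Gaussian noise and a low-discrepancy design.

**Proposition 1 (Failure for Deterministic Multipliers).** *Let $\Pi$ be uniform on $[0,1)$, let $f=0$, and let the responses be independent $\mathcal N(0,1)$ variables. There exist a normed space $\mathcal H$ of step functions, a prior on $\mathcal H$ and a design sequence $x_1,x_2,\dots$ with the following properties, where $\mathbb P_n$ is the posterior for unit-variance Gaussian noise.*

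- *A2 holds with $\gamma_n=(1+\log_2n)/n$.*
- *Almost surely, $\mathbb P_n[\|f-g\|_n>0]\to0$. Thus A1 holds deterministically for every positive sequence $\varepsilon_n$.*
- *$\mathbb P_n[\,|\Pi[f]-\Pi[g]|\ge1/2\,]=1$ for every $n$.*

*Consequently, (2) fails for $\varepsilon_n=\gamma_n$ and $C_n=\gamma_n^{-1/2}$.*

The next result identifies what is missing. Write $Z_n=O_{\mathbb P_n}(a_n)$ if $\mathbb P_n[|Z_n|>C_na_n]\to0$ for every sequence of numbers $C_n\to\infty$.

**Theorem 2 (Concentration Bound for Deterministic Multipliers).** *Suppose that A1 holds deterministically and that A2 holds. Then (2) holds if and only if*

- **A3.** $Q_n[g]-\Pi[g]=O_{\mathbb P_n}(r_n)$.

*In particular, (2) holds if $\|g\|_{\mathcal H}$ is measurable and $\|g\|_{\mathcal H}=O_{\mathbb P_n}(1)$.*

We note three consequences.

1. Since A3 is necessary, no weaker additional assumption can restore (2).
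2. One could read A1 as being assumed only for the multipliers (3), which is the least that the argument of [12] requires. Theorem 2 covers this reading too. Indeed, $A_n\le C_n$ in (3), so A1 then holds deterministically. Moreover, $\|g\|_{\mathcal H}>C_n/B$ implies $A_n<0$ and hence $\|f-g\|_n>A_n\varepsilon_n$, so $\|g\|_{\mathcal H}=O_{\mathbb P_n}(1)$.
3. If only $\|g\|_{\mathcal H}=O_{\mathbb P_n}(R_n)$ is known, with $R_n\ge1$, the same proof gives the rate $\max(\varepsilon_n,R_n\gamma_n)$.

Finally, integrands for which A3 fails are exceptional from the point of view of the prior.

**Proposition 2 (Integrands Drawn from the Prior).** *Fix a design sequence $x_1,x_2,\dots$ satisfying A2. Let $\omega_0\sim\mathbb P$, $f=g(\cdot,\omega_0)$ and $y_i=f(x_i)+\xi_i$, where the $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $\omega_0$. Let $\mathbb P_n$ be the posterior in this model. Then, almost surely, $Q_n[g]-\Pi[g]=O_{\mathbb P_n}(\gamma_n)$. Hence, almost surely, deterministic A1 implies (2).*

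## 4 Related Work

The closest work is [12], which contains the only earlier proof of the concentration bound that we know of. The comparison $|Q_n[h]|\le\|h\|_n$ and the use of a path-dependent multiplier both appear there. The inequality behind Theorem 2 is a regrouping of their error decomposition. Concentration results for Gaussian process priors are treated in [1, 5], and convergence for tree-based partitions with Gaussian process leaves in [11].

Passing from an empirical norm to an integrated quantity is known to require extra control of posterior draws. Van der Vaart and van Zanten [9] obtain this control from smoothness, and Rosa [8] weakens the requirements for Gaussian process and random series priors. Assumption A3 plays the same role for a single integral.

Proposition 1 combines classical devices. Functions that vanish on the design but have a large integral are standard in lower bounds for quadrature [7]. The van der Corput sequence, its discrepancy bound and Koksma's inequality can be found in [4], and we reprove the case we need. Square roots of likelihood ratios are used to bound posterior mass in [10]. Proposition 2 follows the martingale method of Doob [3]; see also [6]. The contrast between almost every parameter and a given one is familiar from the study of posterior inconsistency [2].

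## 5 Discussion

With pathwise multipliers, the concentration bound for BPNI follows from Jensen's inequality and one choice of multiplier. With deterministic multipliers, it holds exactly when the design integrates typical posterior draws at the claimed rate.

The second version is the one to use with standard contraction theorems. Our counterexample does not use the BART prior, so it does not show that the rates suggested in [12] for BART are wrong. To obtain those rates at a given integrand, one must verify A3 for that prior, and we have not done so here.

## References

[1] F.-X. Briol, C. J. Oates, M. Girolami, M. A. Osborne, and D. Sejdinovic. Probabilistic integration: A role in statistical computation? *Statistical Science*, 34(1):1–22, 2019.

[2] P. Diaconis and D. Freedman. On the consistency of Bayes estimates. *Annals of Statistics*, 14(1):1–26, 1986.

[3] J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, pages 23–27. CNRS, 1949.

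[4] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

[5] M. Mahsereci and T. Karvonen. Bayesian quadrature. arXiv:2602.16218, 2026.

[6] J. W. Miller. A detailed treatment of Doob's theorem. arXiv:1801.03122, 2018.

[7] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

[8] P. Rosa. $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503, 2025.

[9] A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. *Journal of Machine Learning Research*, 12:2095–2119, 2011.

[10] S. Walker. New approaches to Bayesian consistency. *Annals of Statistics*, 32(5):2028–2043, 2004.

[11] T. Weiland, T. Karvonen, and P. Hennig. Hierarchical Bayesian quadrature. arXiv:2607.10793, 2026.

[12] H. Zhu, X. Liu, R. Kang, Z. Shen, S. Flaxman, and F.-X. Briol. Bayesian probabilistic numerical integration with tree-based models. In *Advances in Neural Information Processing Systems 33*, 2020. arXiv:2006.05371.

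# Appendix

## A Proofs of Theoretical Results

The proofs appear in the order of the statements. The proof of Theorem 1 uses none of the other results.

### A.1 Proof of Theorem 1 and Discussion

*Proof.* Let $h=f-g$. Define $\rho_n=\|h\|_n/|\Pi[h]|$ where $\Pi[h]\ne0$, and $\rho_n=1$ elsewhere. For every $\omega$ we have $\|h\|_n\ge|Q_n[h]|\to|\Pi[h]|$, so $\liminf_n\rho_n\ge1$ and $A_n:=C_n\rho_n-1\to\infty$. If $|\Pi[h]|>C_n\varepsilon_n$, then

$$\|h\|_n\ \ge\ \rho_n|\Pi[h]|\ \ge\ \rho_nC_n\varepsilon_n\ >\ A_n\varepsilon_n .$$

By pathwise A1, the posterior probability of this event tends to zero. The last assertion follows because A2 gives $Q_n\to\Pi$ on $\mathcal H$, and $r_n\ge\varepsilon_n$. ∎

To justify the second comment after Theorem 1, suppose that $\varepsilon_n\to0$. Take $A_n=\|h\|_n/\varepsilon_n-1$ where $\Pi[h]\ne0$, and $A_n=n$ elsewhere. Since $\liminf_n\|h\|_n\ge|\Pi[h]|$, this multiplier diverges for every $\omega$. The event in A1 contains $\{\Pi[h]\ne0\}$, so $\mathbb P_n[\Pi[h]\ne0]\to0$.

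### A.2 Proof of Proposition 1

*Proof.* **Construction.** Let $\mathcal H$ consist of the functions

$$h=c_0+\sum_{l=1}^m c_l\mathbf 1_{[t_l,1)},\qquad 0<t_1<\dots<t_m<1,$$

with norm $\|h\|_{\mathcal H}=\sum_{l=0}^m|c_l|$. This is $|h(0)|$ plus the total variation of $h$. Write each integer $j\ge0$ in binary as $j=\sum_{k\ge0}b_k(j)2^k$, and take the van der Corput points

$$x_{j+1}=\sum_{k\ge0}b_k(j)2^{-k-1}.$$

On $\Omega=\{0,1,2,\dots\}$, define

$$\mathbb P[\{k\}]=2^{-k-1},\qquad g(x,k)=2^k\big(\lfloor2^{k+1}x\rfloor\bmod2\big).$$

Each path lies in $\mathcal H$ and has integral $2^{k-1}\ge1/2$. Since $\Pi[f]=0$, this proves the third property.

**The quadrature rate.** Use the binary expansion of $n$ to split $\{0,\dots,n-1\}$ into at most $1+\log_2n$ consecutive blocks, whose lengths are decreasing powers of two. On a block of length $2^a$, the lowest $a$ binary digits take each pattern once. The corresponding design points therefore put exactly one point in each dyadic interval of length $2^{-a}$, and the number of them in $[t,1)$ is within one of $2^a(1-t)$. Summing over the blocks gives

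$$\big|Q_n[\mathbf 1_{[t,1)}]-\Pi[\mathbf 1_{[t,1)}]\big|\le\frac{1+\log_2n}{n}=\gamma_n .$$

By linearity, $|Q_n[h]-\Pi[h]|\le\gamma_n\|h\|_{\mathcal H}$ for all $h\in\mathcal H$, which is A2.

**The regression rate.** Put $s_{n,k}=\sum_{i=1}^n g(x_i,k)^2$, and note that $g(x_{j+1},k)=2^kb_k(j)$. If $2^k\ge n$, then $s_{n,k}=0$.

Suppose that $2^k<n$. From $j=2^k$ onwards, the digits $b_k(j)$ form alternating runs of $2^k$ ones and $2^k$ zeros, starting with ones. At least half of the indices $2^k\le j<n$ thus have $b_k(j)=1$, and

$$s_{n,k}\ge\tfrac12\,4^k(n-2^k)\ge\tfrac12\,2^k(n-2^k)\ge\tfrac12(n-1).$$

The likelihood ratio of path $k$ to the zero function is

$$L_{n,k}=\exp\Big(\sum_{i=1}^n g(x_i,k)y_i-\tfrac12s_{n,k}\Big).$$

It equals $1$ when $2^k\ge n$, and these $k$ have total prior mass $2^{-\lceil\log_2n\rceil}\ge1/(2n)$. Each prior weight is at most $1/2$, so Bayes' formula gives $\mathbb P_n[\{k\}]\le\min(1,nL_{n,k})\le\sqrt{nL_{n,k}}$.

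Let $\mathbb E_y$ denote expectation over the responses. The sum in the exponent of $L_{n,k}$ has law $\mathcal N(0,s_{n,k})$, so $\mathbb E_y\sqrt{L_{n,k}}=e^{-s_{n,k}/8}$. Fewer than $n$ values of $k$ satisfy $2^k<n$, and therefore

$$\mathbb E_y\,\mathbb P_n[\|f-g\|_n>0]\le\sum_{k:\,2^k<n}\sqrt n\,e^{-s_{n,k}/8}\le n^{3/2}e^{-(n-1)/16}.$$

The right-hand side is summable in $n$. Hence $\sum_n\mathbb P_n[\|f-g\|_n>0]$ is finite almost surely, and its terms tend to zero. ∎

### A.3 Proof of Theorem 2

*Proof.* The quantities in (2) and A3 differ by

$$\big|(\Pi[f]-\Pi[g])-(Q_n[g]-\Pi[g])\big|\le|\Pi[f]-Q_n[f]|+\|f-g\|_n=O_{\mathbb P_n}(r_n),$$

where the last step uses A2 and A1. By a union bound, the class $O_{\mathbb P_n}(r_n)$ is closed under sums and differences. So one of the two quantities belongs to it exactly when the other does. For the last assertion, A2 gives $|Q_n[g]-\Pi[g]|\le B\gamma_n\|g\|_{\mathcal H}$. ∎

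### A.4 Proof of Proposition 2

*Proof.* Let $W=\sup_{n\ge N}|Q_n[g]-\Pi[g]|/\gamma_n$. This is a measurable function on $\Omega$, and it is finite everywhere by A2. Write $\Pr$ for the joint law of $\omega_0$ and the responses. For each integer $M$, the sequence

$$\mathbb P_n[W>M]=\Pr\big(W(\omega_0)>M\mid y_1,\dots,y_n\big)$$

is a nonnegative martingale with mean $\mathbb P[W>M]$.

Doob's maximal inequality states that a nonnegative martingale with mean $\mu$ ever exceeds $\delta>0$ with probability at most $\mu/\delta$. Thus $S_M:=\sup_n\mathbb P_n[W>M]$ satisfies

$$\Pr(S_M>\delta)\le\mathbb P[W>M]/\delta\to0\quad\text{as }M\to\infty .$$

Since $S_M$ is nonincreasing in $M$, it follows that $S_M\to0$ almost surely. On this event, every sequence of numbers $C_n\to\infty$ satisfies

$$\limsup_n\mathbb P_n\big[\,|Q_n[g]-\Pi[g]|>C_n\gamma_n\big]\le\limsup_n\mathbb P_n[W>C_n]\le\inf_M S_M=0 .$$

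As $\gamma_n\le r_n$, A3 holds, and Theorem 2 gives the final claim. ∎
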